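# Competition Elicits the Numeraire in Multi-Agent Statistical Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-agent statistical contract, a principal divides a budget among agents in proportion to their cost-weighted e-values. We ask which e-values risk-neutral agents select when the choice is left to them. A lone agent does best with an all-or-nothing test, whose value stays bounded however much data are collected. We show that one competitor of unknown strength is enough to make agents log-optimal. For independent, regular experiments, the ratio of each non-null agent's e-value to their numeraire tends to one in every equilibrium, although the principal knows neither the alternatives nor the priors.

Under arbitrary nulls and arbitrary dependence, we prove a finite-sample inequality: equilibrium evidence dominates the pooled numeraires of all agents but the best. We also determine what happens when strengths are public. Equally strong agents multiply the likelihood ratio by an explicit bounded factor. Two Gaussian agents with known means $\mu_1<\mu_2\le2\mu_1$ each lose exactly $(\mu_2-\mu_1)^2/4$ from their optimal growth rate.

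## 1 Introduction

We consider the allocation problem of Chugg, Jordan, and Ramdas [7]. Several agents pay to enter a contract, each runs an experiment, and a principal shares a budget among them according to the resulting e-values. Remark 2 of [7] notes that the principal's error guarantees survive if every agent picks their own e-value before seeing data. This is attractive, because a good e-value depends on an alternative that only the agent knows. But a shared budget turns the choice into a game, and it is not clear that agents will pick anything statistically useful.

**Example 1.** Two startups seek funding. Startup $i$ knows its effect size $\mu_i>0$ and will collect $n$ observations from $\mathcal N(\mu_i,1)$, to be tested against $\mathcal N(0,1)$. The log-optimal e-value is the likelihood ratio $E_i^*$, with growth rate $\mu_i^2/2$. Each startup maximizes its expected funding. Their choices are as follows.

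| Situation | Selected e-value for large $n$ |
|---|---|
| No competitor [1] | A bounded all-or-nothing test |
| Private means, drawn from continuous priors on a common interval | $(1+o_{\mathbb P}(1))\,E_i^*$ |
| Known, equal means | $(1+o_{\mathbb P}(1))\sqrt2\,e^{-n(\bar X_i-\mu_i)^2/2}\,E_i^*$ |
| Known means, $\mu_1<\mu_2\le2\mu_1$ | Growth rate $\mu_i^2/2-(\mu_2-\mu_1)^2/4$ |

Log-optimality is usually justified by logarithmic utility or by repeated reinvestment. In the second row it arises from a single round of competition between risk-neutral agents with separate data.

**Contributions.** Section 3 defines the game and shows that equilibria exist. Our main results are the following.

1. Section 4 gives a lower bound on the total evidence in any equilibrium. It holds at every sample size, for composite nulls and under arbitrary dependence.
2. Section 5 shows that, with private strengths, every equilibrium converges to the numeraire in ratio. In the Gaussian model this beats every e-value that the principal could impose by a factor of order $\sqrt n$. We also find the limit when strengths are known and equal.
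3. Section 6 computes the exact growth rates when one of two Gaussian agents is known to be stronger.

**Setting and preliminaries.** There are $m$ agents who have entered the contract, with costs $c_i>0$ and $C=\sum_ic_i$. As in [7], the set $N$ of null agents is fixed, and $S=[m]\setminus N$. Agent $i$ has a private type $\theta_i$, which determines the law of their data $X_i$. Types and data take values in Polish spaces. The symbols $\mathbb P$ and $\mathbb E$ refer to their joint law, which is known to the agents but not to the principal. Public types correspond to degenerate priors.

An e-value for the null class $\mathcal P$ is a nonnegative statistic with mean at most one under every $P\in\mathcal P$. For every alternative $Q$ there is a $Q$-almost surely positive e-value $E^*$, the *numeraire*, such that $\mathbb E_Q[E/E^*]\le1$ for all e-values $E$ [13, Theorem 2.6]. It is the log-optimal e-value, and it equals $dQ/dP$ when $\mathcal P=\{P\}$ and $Q\ll P$. We write $E_i^*$ for the numeraire of agent $i$'s type, and assume that it is finite and jointly measurable in $(\theta_i,X_i)$. For null agents, $E_i^*=1$.

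## 2 Related Work

**Statistical contract theory.** Bates et al. [1] introduced menus of e-values. Their Proposition 4 shows that a risk-neutral agent facing a profit cap selects a Neyman–Pearson test. Ramdas [16] designs single-agent menus that elicit parameters truthfully, and stresses that this criterion differs from log-optimality. In the sequential contracts of Chugg, Ghosh, and Ramdas [6], growth-optimal bets appear as an approximation to one agent's discounted objective. The multi-agent analysis in [7] takes the e-values as given. To our knowledge, their equilibrium choice has not been studied.

**Competitive optimality.** The closest results are those of Bell and Cover [2, 3]. They showed that log-optimal play, after a suitable fair randomization, solves two-player games whose payoff depends on the ratio of wealths. Ramdas [15] recently carried this over to the numeraire e-value, and Drokin and Zhitlukhin [10] study a related asset market game. In these works all players bet on the same outcome under the same law, so the numeraire inequality compares their wealths directly. Our agents bet on different data under different alternatives. That comparison is then unavailable, and Theorems 3 and 4 show that the conclusion itself can fail.

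**Portfolio games and contests.** Browne [4] and Lacker and Zariphopoulou [12] solve diffusion games in which investors with different, publicly known opportunities care about relative performance. Our payoff is that of a Tullock contest [20], with effort replaced by a bet; see Seel and Strack [18] for gambling in rank-order contests. We use the convexity of a proportional share in the opponents' actions, an idea we take from the socially concave games of Even-Dar, Mansour, and Nadav [11].

## 3 The E-Value Selection Game

Fix a budget $B<\infty$ and a level $\Delta>0$. We use the all-or-nothing mechanism of [7].

> **E-value selection game**
> 1. Each agent learns their type and selects an e-value for $\mathcal P$. It may use an independent uniform seed $U_i$, drawn together with the data.
> 2. The data are generated. Agent $i$'s *claim* is $F_i=c_iE_i$, and $W=\sum_iF_i$.
> 3. If $W\ge C/\Delta$, agent $i$ receives $A_i=F_i\min\{1,B/W\}$. Otherwise nobody is paid.

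A *strategy* is thus a finite measurable function $E_i(\theta_i,X_i,U_i)$ which is an e-value for each value of $\theta_i$. Null deterrence and post-hoc control of the null allocation rate hold for every profile of strategies [7, Propositions 3 and 4].

Put $K=\max\{B,C/\Delta\}$. The fraction of the budget paid to agent $i$ is
$$
a_i(F)=\frac{A_i}{B}=\frac{F_i}{\max\{K,W\}}\mathbf 1\{W\ge C/\Delta\}. \tag{3.1}
$$
Write $s_i=F_i/W$, with $0/0=0$. Then $a_i\le s_i$, with equality when $W\ge K$. A profile is an *$\varepsilon$-equilibrium* if no agent can increase $\mathbb E[a_i]$ by more than $\varepsilon$ by changing strategy. It is an *equilibrium* if $\varepsilon=0$.

The payoff (3.1) is discontinuous, so existence needs an argument. The proof is in Appendix A.

**Proposition 1.** *Suppose the joint law of the pairs $(\theta_i,X_i)$ is absolutely continuous with respect to the product of their laws, as it is for independent agents. Then an equilibrium exists.*

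## 4 Equilibrium Evidence under Arbitrary Dependence

The total claim $W$ matters to the principal because $C/W$ is the smallest level at which the mechanism allocates anything. A lone agent has no reason to push $W$ above $K$. Competitors force each other much higher.

**Theorem 1.** *In every equilibrium, and for every profile of strategies $(E_i')$, in particular the numeraires,*
$$
\mathbb E\left[\frac{\sum_ic_iE_i'-\max_ic_iE_i'}{W+K}\right]\le1. \tag{4.1}
$$
*Moreover, for all $i\ne j$,*
$$
\mathbb E\left[a_j\sqrt{\frac{c_iE_i^*}{c_jE_j^*}}\right]\le\sqrt2. \tag{4.2}
$$

*Proof.* Adding $K$ to a claim triggers proportional sharing of the whole budget, so
$$
a_i(F_i+K,F_{-i})-a_i(F)\ge\frac{F_i+K}{W+K}-s_i=\frac{K(1-s_i)}{W+K}. \tag{4.3}
$$
Let $F_i'=\min\{c_iE_i',M\}$ and choose $t>0$ with $t(1+M/K)\le1$. Using an extra independent uniform, obtained by splitting the seed, let agent $i$ claim $0$ with probability $t$, claim $F_i+K$ with probability $tF_i'/K$, and claim $F_i$ otherwise. The conditional mean of this claim is $(1-t)F_i+tF_i'$, so the deviation is a strategy. Its gain is
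$$
t\,\mathbb E\left[\frac{F_i'}K\big(a_i(F_i+K,F_{-i})-a_i(F)\big)-a_i(F)\right],
$$
which must be nonpositive. Using (4.3) and letting $M\to\infty$ gives
$$
\mathbb E\left[\frac{(1-s_i)c_iE_i'}{W+K}\right]\le\mathbb E[a_i]. \tag{4.4}
$$
Now sum over $i$. Since $\sum_ia_i\le1$ and $\sum_is_ic_iE_i'\le\max_ic_iE_i'$, we obtain (4.1).

Next, $a_j\le1-s_i$ and $a_j\le2F_j/(W+K)$. Hence
$$
a_j^2\,\frac{c_iE_i^*}{c_jE_j^*}\le2\,\frac{E_j}{E_j^*}\cdot\frac{(1-s_i)c_iE_i^*}{W+K}.
$$
Both fractions on the right have mean at most one, by the numeraire property and (4.4). Taking square roots and applying Cauchy–Schwarz proves (4.2). ∎

Inequality (4.1) is a numeraire inequality for the contract as a whole. By Markov's inequality, with probability at least $1-\alpha$, the quantity $W+K$ is at least $\alpha$ times the sum of all but the largest of the $c_iE_i^*$. Theorem 4 will show that the maximum cannot be removed.

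**Remark 1.** No constant below one works for all $m$. Suppose that all agents have unit cost and see the same data, and that the numeraire equals a constant $L\ge K$ under the alternative. By Jensen's inequality, it is an equilibrium for everyone to select the numeraire. The left side of (4.1) is then $(m-1)L/(mL+K)$, which tends to $1-1/m$ as $L\to\infty$.

Theorem 1 already determines growth rates. From now on each agent has $n$ observations, while the priors and $m,N,(c_i),B,\Delta$ stay fixed. We usually suppress $n$ in the notation.

**Corollary 1.** *Suppose $n^{-1}\log E_i^*\to D_i$ in probability for each $i$, where $D_i$ is a finite function of $\theta_i$. Along any sequence of equilibria:*

1. *$a_j\to0$ in probability on the event $\{D_j<\max_iD_i\}$.*
2. *Suppose the agents are independent, $|S|\ge2$, and the laws of $D_i$, $i\in S$, are atomless with common support $[d_-,d_+]\subset(0,\infty)$. Then $n^{-1}\log E_i\to D_i$ in probability for every $i\in S$.*

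*Proof.* Part 1 follows from (4.2). For part 2, fix $d_-<q<q'<d_+$. The event $G=\{q<\max_{j\ne i}D_j<q'\}$ has positive probability and is independent of agent $i$. On $G\cap\{D_i\ge q'\}$, outside an event of vanishing probability, (4.1) gives $W\ge2e^{nq}\ge K$, and part 1 then gives $F_i\ge W/2$. By independence, $\mathbb P(D_i\ge q',\,F_i<e^{nq})\to0$. Taking $q,q'$ from a fine grid proves the lower bound. The upper bound follows from $\mathbb E[E_i/E_i^*]\le1$. ∎

We call $D_i$ the *strength* of agent $i$. Part 1 shows that a weaker agent cannot escape the dilution described in [7, Section 6] by choosing their e-value strategically.

## 5 Convergence to the Numeraire

Growth rates ignore subexponential factors. We now identify the equilibrium e-values up to a factor $1+o(1)$. Throughout this section, $|S|\ge2$ and the pairs $(\theta_i,X_i)$, $i\in S$, are independent. The null agents may depend on them arbitrarily. The proofs are in Appendix A.

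### 5.1 Private strengths

A law is *nonlattice* if it is not supported on any set $a+h\mathbb Z$.

**Assumption 1.** For each $i\in S$, the type is the strength $D_i$, which has a positive continuous density $f_i$ on a common interval $[d_-,d_+]\subset(0,\infty)$. Given $D_i=d$, the variable $\log E_i^*$ is a sum of $n$ iid terms whose law is nonlattice, with mean $d$ and finite variance. This law is weakly continuous in $d$, and its variance is continuous in $d$.

The assumption allows composite nulls. For example, take a one-sided null in a regular one-parameter exponential family with a nonlattice sufficient statistic, and priors with positive continuous densities on a compact interval of alternatives. The numeraire is then the likelihood ratio against the boundary of the null [13, Lemma 2.3].

**Theorem 2.** *Under Assumption 1, every sequence of $o(1/n)$-equilibria satisfies*
$$
\mathbb E\left|\frac{E_i}{E_i^*}-1\right|\longrightarrow0\qquad\text{for every }i\in S.
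$$

The intuition is that the logarithm of the best competing claim is spread over an interval of length of order $n$. Its density is nearly constant over the range, of order $\sqrt n$, in which an agent's own log-evidence fluctuates. Multiplying one's claim by $e^h$ therefore changes the expected share by an amount proportional to $h$, whatever the data. The agent thus acts as if they had logarithmic utility. The main work is to show this for every equilibrium, since the opponents' claims have no regularity a priori.

**Remark 2 (The value of delegation).** In Example 1, let the prior density of $\mu_i$ be bounded by $\bar\pi$. If the principal imposes an e-value $E$ that does not depend on $\mu_i$, a change of measure to the null gives
$$
\mathbb E\left[\frac E{E_i^*}\mathbf 1\{|\bar X_i-\mu_i|\le t/\sqrt n\}\right]\le\frac{2t\bar\pi}{\sqrt n}.
$$
Thus $E/E_i^*=O_{\mathbb P}(n^{-1/2})$, which is the familiar $\frac12\log n$ cost of an unknown parameter [8]. By Theorem 2, competing agents remove this cost.

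### 5.2 Known and equal strengths

If the agents are known to be equally strong, competing log-claims fluctuate on the same scale as one's own. Each agent then shifts their bet toward outcomes where a close contest is likely. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$
g(z)=\frac{\varphi(z)\Phi(z)^{|S|-2}}{\int\varphi^2\,\Phi^{|S|-2}}.
$$

**Theorem 3.** *Let the null be that the observations are iid from $P$, and let every agent in $S$ have iid observations from a known $Q\ll P$. Suppose that $\log(dQ/dP)$ is nonlattice under $Q$, with mean $D$ and finite variance $\sigma^2$. Put $Z_i=(\log E_i^*-nD)/(\sigma\sqrt n)$. Every sequence of $o(n^{-1/2})$-equilibria satisfies*
$$
\mathbb E\left|\frac{E_i}{E_i^*}-g(Z_i)\right|\longrightarrow0\qquad\text{for every }i\in S.
$$

The limit does not depend on the costs, the budget, or $\Delta$. For two non-null agents, $g(z)=\sqrt2e^{-z^2/2}$.

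**Remark 3 (Other mechanisms).** The proofs of Theorems 2 and 3 use only that $\sum_ia_i\le1$ and that $a_i\ge F_i/(W+K)$ whenever $F_i\ge K$. They therefore also apply to any equilibria of the e-BH mechanism of [7], and of either mechanism under the reserve rescaling of [7, Appendix B.1].

## 6 Competition with a Known Favorite

When one agent is known to be stronger, the other wins only after a large deviation. Both agents then bet on this rare event, at the expense of their evidence on typical data.

**Theorem 4.** *Consider two independent agents with $n$ iid observations from $\mathcal N(\mu_i,1)$ and null $\mathcal N(0,1)$, where $0<\mu_1<\mu_2\le2\mu_1$ are known. Let $\kappa=(\mu_2-\mu_1)^2/4$. Along every sequence of equilibria,*
$$
\frac1n\log E_i\longrightarrow\frac{\mu_i^2}2-\kappa\quad\text{in probability for }i=1,2,
\qquad\text{and}\qquad
\frac1n\log\mathbb E[A_1]\longrightarrow-\kappa.
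$$

The proof is in Appendix A. Example 3 of [7] has $\mu_1=1$ and $\mu_2=2$. There the numeraires grow at rates $1/2$ and $2$, while the equilibrium e-values grow at rates $1/4$ and $7/4$. Comparing with Theorem 2, we see that revealing the agents' strengths to one another can reduce the evidence of both by an exponential factor.

## 7 Conclusion

Proportional sharing of a budget leads risk-neutral agents of private strength to select log-optimal e-values. It also sends almost the whole budget to the strongest agent. Truncating the evidence, as proposed in [7], protects the weaker agents but removes any reward for evidence above the cap.

Our analysis takes entry as given. Theorems 2 and 3 require independence, nonlattice increments, and rather precise optimization by the agents. Theorem 4 does not cover $\mu_2>2\mu_1$. A natural next step is to treat entry and the choice of e-value together.

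## Appendix A. Omitted Proofs

### A.1 Existence

*Proof of Proposition 1.* We apply Reny's theorem [17, Theorem 3.1 and Proposition 3.2] to distributional strategies [14]. It gives an equilibrium under the following conditions:

- The strategy sets are nonempty compact convex subsets of topological vector spaces.
- Each payoff is bounded, upper semicontinuous, and quasiconcave in the player's own strategy.
- The game is payoff secure: at any profile and for any $\varepsilon>0$, each player has a strategy that earns at least their current payoff minus $\varepsilon$ against all nearby strategies of the others.

Let $T_i=(\theta_i,X_i)$ have law $H_i$. Let $\Sigma_i$ be the set of laws of $(T_i,F_i)$ generated by strategies, with the weak topology. It is convex because strategies can be mixed using the seed. It is tight because $\mathbb E[E_i/E_i^*]\le1$ and $E_i^*$ is finite.

To see that $\Sigma_i$ is closed, let $\nu^k\to\nu$, and let $\bar F^k(t)$ be the corresponding claims averaged over the seed. Any sequence of nonnegative random variables has forward convex combinations that converge almost surely in $[0,\infty]$ [9, Lemma A1.1]. Passing to such combinations, we may assume that $\bar F^k$ converges $H_i$-almost surely to $\bar F=\liminf_k\bar F^k$. By Fatou's lemma, $\bar F$ has null mean at most $c_i$ for each type. For bounded continuous $v\ge0$ and $M<\infty$, Jensen's inequality and weak convergence give
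$$
\int v(t)\min\{f,M\}\,d\nu(t,f)\le\int v\min\{\bar F,M\}\,dH_i.
$$
Thus the conditional mean of $f$ given $t$ under $\nu$ is at most $\bar F(t)$ for $H_i$-almost every $t$. Sampling from this conditional law, and claiming zero at the exceptional $t$, is a strategy that generates $\nu$. Hence $\Sigma_i$ is compact.

Agent $i$'s payoff is the integral of $a_i(f)h(t)$ against $\bigotimes_j\nu_j$, where $h$ is the density of $(T_j)_j$ with respect to $\bigotimes_jH_j$. It is affine in $\nu_i$. Define $a_i^\eta$ by replacing the indicator in (3.1) with $(1-(C/\Delta-W)_+/\eta)_+$. This function is bounded and continuous. The associated payoff is continuous too, as one sees by approximating $h$ in $L^1(\bigotimes_jH_j)$ by bounded continuous functions. Since $a_i^\eta\downarrow a_i$ as $\eta\downarrow0$, the true payoff is upper semicontinuous.

Finally, $a_i(F_i+\eta,F_{-i})\ge a_i^\eta(F)\ge a_i(F)$. Claiming $F_i+\eta$ with probability $c_i/(c_i+\eta)$, and zero otherwise, is a strategy. Against any opponents it earns at least $c_i/(c_i+\eta)$ times the continuous payoff associated with $a_i^\eta$. Taking $\eta$ small proves payoff security. ∎

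### A.2 A stability lemma

Theorems 2 and 3 follow from one criterion, which involves only a candidate profile $(\hat E_i)$ and makes no assumption on the equilibrium.

Let $b_n$ be $n$ or a positive multiple of $\sqrt n$, let $t_n\in\mathbb R$, and let $I$ be an open interval. For $i\in S$, let $f_i$ be a bounded probability density that is positive and continuous on $I$ and zero elsewhere. Let $G_i$ be its distribution function, and put
$$
w_i=\sum_{j\in S\setminus\{i\}}f_j\prod_{l\in S\setminus\{i,j\}}G_l.
$$

**Lemma 1.** *Suppose $|S|\ge2$ and the agents in $S$ are independent. Let $\hat E_i$ be almost surely positive strategies, and put $Y_i=\log(c_i\hat E_i)$. Let $\zeta_i$ be random variables that converge in law to $f_i$ and satisfy $(Y_i-t_n)/b_n-\zeta_i\to0$ in probability. Assume the following for each $i\in S$.*

*(a) For every $h>0$, the function $z\mapsto b_n\mathbb P(0<Y_i-t_n-b_nz\le h)$ is bounded uniformly in $n$ and $z\in\mathbb R$, and converges to $hf_i(z)$ locally uniformly on $I$.*

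*(b) $\mathbb P(Y_i\le4\log n)=o(1/b_n)$.*

*(c) For every sequence of strategies $E_i$, the ratios $R_i=E_i/\hat E_i$ satisfy $\mathbb E[R_i]=O(n)$ and $\limsup_n\mathbb E[w_i(\zeta_i)(R_i-1)]\le0$, and $\log(1+R_i)$ is uniformly integrable.*

*Then $E_i/\hat E_i\to1$ in probability for each $i\in S$, along every sequence of $o(1/b_n)$-equilibria.*

*Proof.* All sums below run over $S$. Put $y_i=c_i\hat E_i$.

*Step 1: deviating to the candidate.* The null agents' total claim has mean at most $C$, so it exceeds $n^2$ with probability $O(n^{-2})$. Together with (b), this shows that switching to $y_i$ earns agent $i$ at least $\mathbb E[y_i/(y_i+\sum_{j\ne i}F_j)]-o(1/b_n)$. The equilibrium payoffs sum to at most one. Therefore
$$
\mathbb E\sum_i\frac{y_i}{y_i+\sum_{j\ne i}F_j}\le1+o(1/b_n).
$$
The sum is convex in $F$ and equals one at $F=y$. Hence the midpoints $z_i=(F_i+y_i)/2$ satisfy
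$$
\mathbb E\sum_i\frac{y_i}{y_i+\sum_{j\ne i}z_j}\le1+o(1/b_n). \tag{A.1}
$$
Write $z_i=y_ie^{h_i}$. Then $h_i=\log((1+R_i)/2)\ge-\log2$, and $h_i$ is uniformly integrable by (c).

*Step 2: only two agents matter at a time.* Let $\Lambda(v)=1/(1+e^{-v})$ and $M_i=\max_{j\in S\setminus\{i\}}Y_j$, and put
$$
\Gamma_i=\Lambda(Y_i+h_i-M_i)-\Lambda(Y_i-M_i).
$$
Consider the event that all $R_i\le n^3$ and that no three of the $Y_i$ lie in an interval of length $5\log n$. By (c), (a), and independence, its complement has probability $O(n^{-2})+O((\log n/b_n)^2)=o(1/b_n)$.

On this event, label the two largest candidate claims $y_1\ge y_2$. Every other $l$ has $y_l\le n^{-5}y_1$, and so $z_l\le n^{-2}y_1\le2n^{-2}z_1$. It follows that $\Gamma_l=O(n^{-2})$, and that the sum in (A.1) equals
$$
\frac{y_1}{y_1+z_2}+\frac{y_2}{y_2+z_1}+O(n^{-2})=1-\Gamma_1-\Gamma_2+O(n^{-2}).
$$
All the terms are bounded off the event. Thus (A.1) gives
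$$
b_n\sum_i\mathbb E[\Gamma_i]\ge-o(1). \tag{A.2}
$$

*Step 3: the gain is logarithmic.* Let $k=\Lambda'$ and $p_i(y)=\mathbb E[k(y-M_i)]$. Since $M_i$ is independent of $(Y_i,h_i)$,
$$
\mathbb E[\Gamma_i]=\mathbb E\int_0^{h_i}p_i(Y_i+u)\,du.
$$
The distribution function of $M_i$ is the product of those of the other $Y_j$. Telescoping its increments shows that $M_i$ satisfies (a) with $w_i$ in place of $f_i$. The unimodal density $k$ is a mixture of uniform densities on intervals, so dominated convergence gives $b_np_i(t_n+b_nz)\to w_i(z)$ locally uniformly on $I$. Moreover, $b_np_i$ is uniformly bounded.

Since $h_i$ is tight, the average of $b_np_i(Y_i+u)$ over $u$ between $0$ and $h_i$ differs from $w_i(\zeta_i)$ by a bounded term that tends to zero in probability. Uniform integrability of $h_i$ yields
$$
b_n\mathbb E[\Gamma_i]=\mathbb E[w_i(\zeta_i)h_i]+o(1). \tag{A.3}
$$

*Step 4: strict concavity.* Write $h_i=(R_i-1)/2-\chi(R_i)$, where $\chi(r)=(r-1)/2-\log((1+r)/2)$. The function $\chi$ is convex and nonnegative, and vanishes only at $r=1$. By (A.2), (A.3), and (c), we have $\sum_i\mathbb E[w_i(\zeta_i)\chi(R_i)]\to0$. Since $w_i(\zeta_i)$ converges in law to a strictly positive variable, $R_i\to1$ in probability. ∎

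### A.3 Private and equal strengths

To check (a), we need a uniform version of Stone's local limit theorem [19]. Its first part follows the standard Fourier argument; see [5, Chapter 10].

**Lemma 2.** *Let $\nu_d$, $d\in[d_-,d_+]$, be nonlattice laws with mean $d$ and finite variance $\sigma_d^2$, where $\nu_d$ is weakly continuous and $\sigma_d$ is continuous in $d$. Under $\mathbb P_d$, let $S_n$ be a sum of $n$ iid variables with law $\nu_d$. For every $h>0$, uniformly in $d$ and $y$,*
$$
\sqrt n\,\mathbb P_d(y<S_n\le y+h)=\frac h{\sigma_d}\varphi\left(\frac{y-nd}{\sigma_d\sqrt n}\right)+o(1). \tag{A.4}
$$
*If $d$ is drawn from a continuous density $f$ on $[d_-,d_+]$, then $n\mathbb P(y<S_n\le y+h)$ is uniformly bounded, and it tends to $hf(z)$ whenever $y/n\to z\in(d_-,d_+)$.*

*Proof.* By continuity and compactness, the squared increments are uniformly integrable and $\sigma_d$ is bounded away from zero. The centered characteristic functions therefore satisfy $\gamma_d(u)=1-\sigma_d^2u^2/2+o(u^2)$ uniformly in $d$. They are jointly continuous, and $|\gamma_d(u)|<1$ for $u\ne0$. So for each $T$ there is $c>0$ with $|\gamma_d(u)|\le e^{-cu^2}$ for all $d$ and $|u|\le T$.

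If $v$ is continuous and integrable, and its Fourier transform $\hat v$ has compact support, then
$$
\sqrt n\,\mathbb E_d[v(S_n-y)]=\frac1{2\pi}\int\hat v(u/\sqrt n)\,\gamma_d(u/\sqrt n)^n\,e^{-iu(y-nd)/\sqrt n}\,du.
$$
Dominated convergence gives (A.4) with $v$ in place of the indicator and $\int v$ in place of $h$. The indicator of $(0,h]$ lies between two such functions whose integrals are arbitrarily close to $h$, namely Selberg's functions [21]. This proves (A.4).

For the second claim, extend $f$ by zero and substitute $d=y/n+t/\sqrt n$:
$$
n\mathbb P(y<S_n\le y+h)=\int\sqrt n\,\mathbb P_d(y<S_n\le y+h)\,f(d)\,dt.
$$
By (A.4), the integrand is bounded, and it converges to $hf(z)\varphi(t/\sigma_z)/\sigma_z$ when $y/n\to z$.

For domination, let $|t|\ge2h$ and split $S_n$ into two halves. If $y<S_n\le y+h$, one half deviates from its mean by at least $|t|\sqrt n/4$. This has probability $O(t^{-2})$ by Chebyshev's inequality. Given that half, the other must fall in a specified interval of length $h$, which has probability $O(n^{-1/2})$ by (A.4). The integrand is thus $O(1/(1+t^2))$, uniformly in $n$ and $y$, and both assertions follow. ∎

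*Proof of Theorem 2.* Apply Lemma 1 with $\hat E_i=E_i^*$, $b_n=n$, $t_n=0$, and $\zeta_i=D_i$. Condition (a) is Lemma 2.

For (b), let $\xi$ be one increment of $\log E_i^*$ given $D_i=d$. The numeraire property applied to the constant e-value gives $\mathbb E_d[e^{-\xi}]\le1$. Hence $e^{-\xi/2}$ is uniformly integrable over $d$, and $\mathbb E_d[e^{-\xi/2}]$ is continuous in $d$. It is less than one by strict Jensen, so its maximum $\beta$ is less than one. By Markov's inequality, $\mathbb P(E_i^*\le n^5)\le n^{5/2}\beta^n$, which gives (b).

Condition (c) follows from $\mathbb E[R_i\mid D_i]\le1$ and $\log^2(1+r)\le r$. Thus $R_i\to1$ in probability. Finally,
$$
\mathbb E|R_i-1|=2\mathbb E(1-R_i)_++\mathbb E[R_i]-1\le2\mathbb E(1-R_i)_+\to0.\qquad∎
$$

*Proof of Theorem 3.* Let $\beta_n=\mathbb E[g(Z_i)]+n^{-1/4}$. By the central limit theorem, $\beta_n\to\int g\varphi=1$. A change of measure shows that
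$$
\hat E_i=E_i^*\,\frac{g(Z_i)+n^{-1/4}}{\beta_n}
$$
is an e-value. Apply Lemma 1 with $b_n=\sigma\sqrt n$, $t_n=nD$, $\zeta_i=Z_i$, and $f_i=\varphi$. Then $w_i$ is a positive multiple of $g$.

Since $g$ and $g'$ are bounded, $Y_i=\tau_n(\log E_i^*)$ for a map with $\tau_n(s)=s+O(\log n)$ and $\tau_n'(s)=1+O(n^{-1/4})$, uniformly in $s$. So (a) follows from (A.4) for a single law, and (b) follows as in the previous proof.

For (c), the numeraire property gives $\mathbb E[R_i]=O(n^{1/4})$ and $\mathbb E[g(Z_i)R_i]\le\beta_n=\mathbb E[g(Z_i)]+o(1)$. Also
$$
\log(1+R_i)\le\log(1+E_i/E_i^*)+O(1+Z_i^2).
$$
The first term is bounded in $L^2$. The second is uniformly integrable, because $Z_i$ converges in law to a standard normal and $\mathbb E[Z_i^2]=1$.

Lemma 1 now gives $E_i/E_i^*-g(Z_i)\to0$ in probability. Convergence in $L^1$ follows as before, since $g$ is bounded and $\mathbb E[E_i/E_i^*]\le1=\mathbb E[g(Z_i)]+o(1)$. ∎

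### A.4 A known favorite

*Proof of Theorem 4.* Throughout, $\{i,j\}=\{1,2\}$. Let $P$ and $Q_i$ denote the null and true laws of agent $i$'s data and seed, so that $E_i^*=\exp\{n(\mu_i\bar X_i-\mu_i^2/2)\}$. Put $\bar\mu=(\mu_1+\mu_2)/2$ and $\delta=(\mu_2-\mu_1)/2$. Then $\kappa=\delta^2\le\mu_1^2/4$.

*Step 1: Lagrange multipliers.* Let $u_i(f)=\mathbb E[a_i(f,F_j)]$. Let $V_i(M)$ be the supremum of $\mathbb E[u_i(F)]$ over claims with $\mathbb E_P[F]\le M$. This function is nondecreasing, it is concave by randomization, and $V_i(0)=0$. In equilibrium $V_i(c_i)=\mathbb E[a_i]$.

Let $\lambda_i\ge0$ be a supergradient of $V_i$ at $c_i$. Then $F_i$ maximizes $\mathbb E_P[E_i^*u_i(F)-\lambda_iF]$ over all $P$-integrable claims. As $u_i$ is right-continuous, comparison with rational constants shows that, almost surely,
$$
F_i\ \text{ maximizes }\ f\mapsto E_i^*u_i(f)-\lambda_if\ \text{ over } f\ge0. \tag{A.5}
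$$

We claim that $\lambda_i=e^{-n\kappa+o(n)}$ for both agents. Let $\alpha=\delta/\bar\mu\in(0,1)$, and let $L=\exp\{n(\bar\mu\bar X_2-\bar\mu^2/2)\}$. By Hölder's inequality and Gaussian integration,
$$
\mathbb E[(F_1+K)^\alpha]\le(c_1+K)^\alpha\,\mathbb E_P\big[(E_1^*)^{1/(1-\alpha)}\big]^{1-\alpha}=(c_1+K)^\alpha e^{n\delta\mu_1/2},
$$
and $\mathbb E[L^{-\alpha}]=e^{-n\delta\mu_2/2}$. If agent 2 claims $f>0$, then $1-a_2\le\min\{1,(F_1+K)/f\}\le((F_1+K)/f)^\alpha$. The claim $ML$ therefore shows that
$$
1-V_2(M)\le\big((c_1+K)/M\big)^\alpha e^{-n\kappa}. \tag{A.6}
$$
Since $\lambda_1c_1\le V_1(c_1)\le1-V_2(c_2)$ and $\lambda_2c_2/2\le1-V_2(c_2/2)$, both multipliers and $V_1(c_1)$ are $O(e^{-n\kappa})$.

For the lower bounds, fix $\eta\in(0,\delta)$ and let $f=e^{n(\bar\mu+\eta)^2/2}$. The claim $f\mathbf 1\{\bar X_1\ge\bar\mu-\eta\}$ has null mean at most $M=e^{2n\bar\mu\eta}$. A change of measure and Markov's inequality give
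$$
Q_2(F_2\le f)\ge Q_2(\bar X_2\le\bar\mu)-c_2e^{n(\bar\mu^2-\delta^2)/2}/f=e^{-n\delta^2/2+o(n)}.
$$
Hence $V_1(M)\ge\exp\{-n((\delta-\eta)^2+\delta^2)/2+o(n)\}$, which is exponentially larger than $e^{-n\kappa}$. So $\lambda_1M\ge V_1(M)-V_1(c_1)\ge e^{-n\kappa}$ for large $n$. Letting $\eta\downarrow0$ proves the claim for $\lambda_1$. It also shows that $V_1(c_1)=e^{-n\kappa+o(n)}$, which is the assertion about $\mathbb E[A_1]$. Finally, by (A.6),
$$
\lambda_2e^{n\eta}\ge V_2(e^{n\eta})-V_2(c_2)\ge V_1(c_1)-O(e^{-n\kappa-n\alpha\eta}),
$$
which proves the claim for $\lambda_2$.

*Step 2: limiting thresholds.* The function $\bar u_i(f)=\mathbb E[f/(f+F_j)]$ is concave, dominates $u_i$, and equals $u_i$ on $[K,\infty)$. On $(0,\infty)$ it is either strictly concave or constant. Since $\lambda_i>0$ for large $n$, (A.5) shows that, for $f\ge K$, we have $F_i>f$ exactly when $E_i^*\bar u_i'(f)>\lambda_i$.

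Recall the logistic density $k$. It is even, decreasing in $|v|$, and satisfies $e^{-|v|}/4\le k(v)\le e^{-|v|}$ and $|k'|\le k$. We have $f\bar u_i'(f)=\mathbb E[k(\log f-\log F_j)]$. Put
$$
\psi_{i,n}(r)=-\frac1n\log\mathbb E[k(nr-\log F_j)].
$$
For $e^{nr}\ge K$, the preceding equivalence reads
$$
F_i>e^{nr}\iff\bar X_i>x_{i,n}(r):=\frac{\mu_i}2+\frac{r+\psi_{i,n}(r)+n^{-1}\log\lambda_i}{\mu_i}. \tag{A.7}
$$

For $0<r<\mu_1^2/2$, agent 1 can afford the claim $e^{nr}\mathbf 1\{c_1E_1^*\ge e^{nr}\}$, which earns at least $(1/2-o(1))Q_2(F_2\le e^{nr})$. Since $V_1(c_1)\to0$, this probability tends to zero. So $x_{2,n}(r)\le\mu_2$ for large $n$, and $\psi_{2,n}(r)$ is bounded. Also $1\le F_2\le e^{n\mu_2^2}$ with probability tending to one, so $\psi_{1,n}(r)$ is bounded.

The functions $\psi_{i,n}$ are nonnegative and 1-Lipschitz. Every subsequence therefore has a further subsequence along which they converge locally uniformly, say to $\psi_i$. It suffices to prove the theorem along this subsequence. Write $x_i=\lim x_{i,n}$ and $J_i=(x_i-\mu_i)^2/2$. Then
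$$
x_i(r)=\frac{\mu_i}2+\frac{r+\psi_i(r)-\kappa}{\mu_i},
\qquad\text{equivalently}\qquad
\frac{x_i(r)^2}2=r+\psi_i(r)+J_i(r)-\kappa. \tag{A.8}
$$
In particular $0\le x_i'\le2/\mu_i$ almost everywhere. Markov's inequality under $P$ gives $x_i(r)\ge\sqrt{2r}$.

*Step 3: four facts about the limit.* Call $n^{-1}\log F_j$ the *level* of agent $j$, and let $r>0$.

**(i)** Levels in a closed interval $A\subset(0,\infty)$ contribute at most $\exp\{-n\inf_{s\in A}(J_j(s)+|r-s|)+o(n)\}$ to $\mathbb E[k(nr-\log F_j)]$. To see this, cut $A$ into short intervals and apply (A.7) and Gaussian tail bounds. Distant levels are negligible because $k(v)\le e^{-|v|}$.

**(ii)** If $x_j(r+\eta)>x_j(r)$ for all $\eta>0$, then $\psi_i(r)\le J_j(r)$. Indeed, levels in $(r,r+\eta]$ then have probability at least $e^{-nJ_j(r)+o(n)}$, and the kernel is at least $e^{-n\eta}/4$ there.

**(iii)** The function $J_j(s)+s$ is strictly increasing on $[\kappa,\infty)$. For $s>\kappa$ we have $x_j(s)>\mu_j/2$, so its derivative $1+(x_j-\mu_j)x_j'$ is positive almost everywhere.

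**(iv)** We have $\psi_i(r)\le J_j(r)$ for at least one $i$. To prove this, compare $F_i$ with $F_i+K$ in (A.5) and use (4.3). For any interval $T_i$, this gives
$$
\mathbb E\left[\frac{1-s_i}{W+K}\mathbf 1\{\bar X_i\in T_i\}\right]\le\lambda_iP(\bar X_i\in T_i).
$$
Take $T_i=[x_i(r)-2\eta,\,x_i(r)-\eta]$. For large $n$, we have $W+K\le3e^{nr}$ when both sample means lie in their intervals. Adding the two inequalities and using $(1-s_1)+(1-s_2)\ge1$, we get
$$
\tfrac13e^{-nr}\,Q_1(\bar X_1\in T_1)\,Q_2(\bar X_2\in T_2)\le\sum_i\lambda_iP(\bar X_i\in T_i).
$$
Letting $n\to\infty$ and then $\eta\downarrow0$ yields $r+J_1(r)+J_2(r)\ge\kappa+\min_ix_i(r)^2/2$. By (A.8), this is (iv).

*Step 4: upper bounds on $\psi_i$.* Let $r\ge\kappa$, and suppose $\psi_i(r)\le J_j(r)$. Fix $\eta>0$. Levels at most $r+\eta/2$ contribute no more to the kernel expectation at $r+\eta$ than they do at $r$. The remaining levels are controlled by (i) and (iii). Thus
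$$
\psi_i(r+\eta)\ge\min\{\psi_i(r),\ J_j(r+\eta/2)-\eta/2\}>\psi_i(r)-\eta,
$$
and so $x_i(r+\eta)>x_i(r)$. By (ii), this implies $\psi_j(r)\le J_i(r)$, and the same argument then applies to agent $j$. Fact (iv) supplies the initial inequality at every $r\ge\kappa$. We conclude that on $[\kappa,\infty)$ both $x_1$ and $x_2$ are strictly increasing, and
$$
\psi_1\le J_2,\qquad\psi_2\le J_1. \tag{A.9}
$$

Since $\mu_2/2\le x_2(\kappa)\le\mu_2$, we get $\psi_1(\kappa)\le\mu_2^2/8\le\mu_1^2/2$, and hence $x_1(\kappa)\le\mu_1$. So there are unique $\rho_i\ge\kappa$ with $x_i(\rho_i)=\mu_i$. By Step 2, $\rho_1\le\mu_1^2/2\le\rho_2$.

*Step 5: matching lower bounds.* Let $r\in[\kappa,\rho_2]$. Agent 2's levels at most $r$ have probability $e^{-nJ_2(r)+o(n)}$. By (i) and (iii), higher levels contribute at most the same order. Thus $\psi_1=J_2$ on $[\kappa,\rho_2]$. This function is nonincreasing there, so (A.8) gives $x_1'\le1/\mu_1$ on that interval.

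Let $\rho=\max\{r\le\rho_2:x_1(r)\le2\mu_1\}$. On $[\rho_1,\rho]$ we have $0\le J_1'\le1$, with $J_1(\rho_1)=0$. For $r$ in this interval, split agent 1's levels into three ranges and use (i) for the last two.

- Levels at most $\rho_1$ contribute with exponent at least $r-\rho_1\ge J_1(r)$.
- Levels $s\in[\rho_1,r]$ satisfy $J_1(s)+r-s\ge J_1(r)$.
- Levels $s\ge r$ satisfy $J_1(s)\ge J_1(r)$.

Together with (A.9), this gives $\psi_2=J_1$ on $[\rho_1,\rho]$. By (A.8), on that interval
$$
\frac{x_1^2}2=r+J_1+J_2-\kappa=\frac{x_2^2}2,
$$
so $x_1=x_2$. If $\rho<\rho_2$, then $2\mu_1=x_1(\rho)=x_2(\rho)<\mu_2$, contrary to assumption. Hence $\rho=\rho_2$. Evaluating the last display at $r=\rho_i$, where $x_1=x_2=\mu_i$, gives
$$
\rho_i=\frac{\mu_i^2}2-\frac{(\mu_2-\mu_1)^2}2+\kappa=\frac{\mu_i^2}2-\kappa.
$$

*Step 6: conclusion.* Since $\bar X_i\to\mu_i$ in probability, (A.7) shows that $n^{-1}\log F_i\to\rho_i$, provided that $x_i<\mu_i$ to the left of $\rho_i$ and $x_i>\mu_i$ to its right. Step 4 gives this except to the left of $\rho_1$ when $\rho_1=\kappa$, that is, when $\mu_2=2\mu_1$.

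In that case $x_2(\kappa)=\mu_2/2$. Suppose that $x_1(\kappa-t)=\mu_1$ for all small $t>0$. Then (A.8) gives $\psi_1(\kappa-t)=J_2(\kappa)+t$. It also gives $x_2(\kappa-t)\ge\mu_2/2-t/\mu_2$, so
$$
J_2(\kappa-t)\le J_2(\kappa)+\frac t2+\frac{t^2}{2\mu_2^2}<\psi_1(\kappa-t).
$$
By (iv), $\psi_2(\kappa-t)\le J_1(\kappa-t)=0$. Thus $x_2$ has slope $1/\mu_2$ just to the left of $\kappa$, and (ii) gives $\psi_1\le J_2$ there. This contradicts the last display and completes the proof. ∎
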